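\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Counting Proof of the Worst-case Communication Overhead for Distributed Data Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed learning, the training data are often redistributed among the workers between passes. Suppose that a master node does this by broadcasting to $K$ workers, each of which stores only its current share of the $N$ data points. Attia and Tandon showed that the optimal worst-case overhead is $(K-1)N/K$ data points, and derived this from an upper and a lower bound that hold for every shuffle.

We prove the worst-case formula from one XOR identity and the pigeonhole principle, with no shuffle matrix, graph decomposition or chain rule of entropy. We also give short proofs of both bounds for arbitrary shuffles. For the upper bound, we show that the combining condition in the original scheme can be dropped, so that its decoding analysis reduces to a telescoping sum.
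\end{abstract}

\section{Introduction}

A distributed learning algorithm typically makes many passes over a data-set that is divided among several workers. Giving each worker a fresh batch for every pass can improve convergence, but the new batches must be transmitted. When the master node broadcasts over a shared link, the old batches serve as side information, and coding reduces the cost.

Attia and Tandon \cite{AT} studied the case of \emph{no excess storage}, where a worker keeps nothing except its current batch. Their main theorem states that the hardest shuffle of $N$ points among $K$ workers costs exactly $(K-1)N/K$. Their proof builds a two-phase code for an arbitrary shuffle, derives an entropy bound for an arbitrary shuffle, and then specializes both.

\vspace{5pt}
\noindent\textit{\textbf{Main Contributions:}} We prove all three theorems of \cite{AT} at full strength, using no outside result.

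$\bullet$ The worst-case formula gets a direct proof of a few lines. Both directions concern one property: the broadcast and any single old batch determine the whole data-set. A reader who wants only this proof needs Section~\ref{sec:model}, Remark~\ref{rem:count} and Section~\ref{sec:worst}.

$\bullet$ The longest argument in \cite{AT} shows that one worker can be ignored if the leftover points are paired according to a combining condition. We show that \emph{every} pairing works. This also covers shuffles for which the condition cannot be met (Example~\ref{ex:four}).

$\bullet$ The lower bound for an arbitrary shuffle follows from the same count as the worst-case converse.

\vspace{5pt}
\noindent\textit{\textbf{Related work:}} Coded shuffling was introduced by Lee et al.\ \cite{Lee}. The worst-case formula was later recovered within results for general storage: in \cite{ATnear}, whose converse combines entropy bounds through a linear program, and in \cite{EM}, whose scheme decomposes the shuffle into perfect matchings.

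The shortest earlier route we know goes through index coding, with each batch treated as one message. Ong and Ho \cite[Theorem~2]{OH} broadcast XORs of consecutive messages, so that every receiver learns everything. They obtain a matching converse from a bound for acyclic demand graphs, which they prove by the chain rule. The same code is used for shuffling with $K=2,3$ in \cite{ATsmall}. Our proof keeps this code, in an equivalent form, and keeps the cyclic shift of \cite{AT} as the hard instance. It drops the acyclic bound and its entropy calculation. The saving over that route is therefore modest and lies in the converse. Remark~\ref{rem:unique} shows that no other hard instance exists.

Several other ideas below also come from index coding. Running decoders in succession underlies the acyclic-subgraph bounds of \cite{BBJK,NTZ}, of which Theorem~\ref{th:2} is an instance. Counting the inputs that share a codeword is the confusion-graph viewpoint of \cite{BBJK,Alon}. Telescoping along a cycle is the usual way to decode cyclic codes \cite{NTZ,YN}, which are related to cycle packings of Eulerian digraphs in \cite{MK}. Theorem~\ref{th:1} could be obtained from a suitable packing, but our proof does not need to find one. The two phases and the ignored worker are due to \cite{AT}.

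\section{System Model}
\label{sec:model}

We use the model of \cite{AT}. The master node holds a data-set $A=(x_1,\ldots,x_N)$ with $x_n\in\{0,1\}^d$, and there are $K$ workers $w_1,\ldots,w_K$, where $K$ divides $N$. A \emph{shuffle} is a pair of partitions $(B_1,\ldots,B_K)$ and $(B'_1,\ldots,B'_K)$ of $[N]=\{1,\ldots,N\}$ into sets of size $N/K$. It is known to all parties. Worker $w_k$ holds the old batch $a_k$ and wants the new batch $a'_k$, where
\begin{equation}
a_k=(x_n)_{n\in B_k},\qquad a'_k=(x_n)_{n\in B'_k}.
\end{equation}
We regard a batch as a string of $Nd/K$ bits, and write $\oplus$ for bitwise XOR.

A \emph{scheme} for the shuffle consists of a broadcast $X=\phi(A)$ and decoders $\psi_1,\ldots,\psi_K$ such that
\begin{equation}
\label{eq:decode}
\psi_k(X,a_k)=a'_k\quad\text{for all $k$ and all $A$}.
\end{equation}
These functions need not be linear. The scheme has \emph{overhead} $R$ if $X$ takes $2^{Rd}$ values. In particular, sending $r$ symbols of $d$ bits each gives $R\le r$. Let $R^*(K)$ be the least overhead for a given shuffle, and let $R^*_{\textsf{worst-case}}(K)$ be its maximum over all shuffles.

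\section{Properties of Distributed Data Shuffling}

Both of our lower bounds use the following observation.

\begin{remark}[Counting Property]
\label{rem:count}
\emph{If $X$ and the data points in $m$ fixed positions determine $A$, then $R\ge N-m$.} Indeed, each value of $X$ then arises from at most $2^{md}$ of the $2^{Nd}$ data-sets.
\end{remark}

In \cite{AT} the overhead is also written as $H(X)/d$, with $A$ uniform. All our results hold under that convention too. The same count gives each value of $X$ probability at most $2^{-(N-m)d}$, so $H(X)\ge (N-m)d$, while $r$ symbols have entropy at most $rd$.

The rest of this section is needed only for results on individual shuffles.

\begin{definition}[Shuffle and Leftover Matrices \cite{AT}]
For $1\le i,j\le K$, let
\begin{equation}
S_{i,j}=|B_i\cap B'_j|,\quad
\Omega_{i,j}=S_{i,j}-\min(S_{i,j},S_{j,i}).
\end{equation}
We say that the points in $B_i\cap B'_j$ \emph{move} from $w_i$ to $w_j$.
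\end{definition}

\begin{definition}[Balanced Set]
A set $T\subseteq[N]$ is \emph{balanced} if $|T\cap B_k|=|T\cap B'_k|$ for every $k$.
\end{definition}

The set $[N]$ is balanced, and removing a balanced subset from a balanced set leaves a balanced set.

\section{Main Results}

The three theorems are those of \cite{AT}, with the same numbering. The main one is Theorem~\ref{th:3}, and our proof of it does not use the other two.

\begin{theorem}
\label{th:1}
Every shuffle satisfies
\begin{equation}
R^*(K)\le\sum_{i<j}\max(S_{i,j},S_{j,i})-\max_k\sum_{j\ne k}\Omega_{k,j}.
\end{equation}
\end{theorem}

\begin{theorem}
\label{th:2}
For every shuffle and every ordering $\sigma_1,\ldots,\sigma_K$ of the workers,
\begin{equation}
R^*(K)\ge\sum_{i<j}S_{\sigma_i,\sigma_j}.
\end{equation}
\end{theorem}

\begin{theorem}
\label{th:3}
For all $d\ge1$ and all $K$ dividing $N$,
\begin{equation}
R^*_{\textsf{worst-case}}(K)=\frac{K-1}{K}\,N.
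\end{equation}
\end{theorem}

\section{Proof of Theorem~\ref{th:1} (Upper Bound)}

A small case shows how a worker can decode although no symbol is addressed to it.

\begin{example}
\label{ex:four}
Let $N=K=4$, and let $w_k$ hold $x_k$ and want $x_{k+1}$, with indices modulo $4$. Broadcast
\[
x_1\oplus x_2,\qquad x_2\oplus x_3,\qquad x_3\oplus x_4.
\]
Each of $w_1,w_2,w_3$ decodes from one symbol. The ignored worker $w_4$ adds all three symbols to $x_4$ and obtains $x_1$.

The combining condition of \cite[Definition~4]{AT} has the ignored worker $w_k$ decode in two steps, using points that move around a triangle $w_k\to w_j\to w_i\to w_k$. This shuffle has no triangle, so the condition cannot be met. Allowing any number of steps removes the need for it.
\end{example}

\begin{claim}
\label{cl:deliver}
Let $T$ be balanced and let $w_k$ be any worker. Then $|T|-|T\cap B_k|$ symbols suffice to deliver every point of $T$ to the worker that wants it.
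\end{claim}

We first deduce the theorem and then prove the claim.

\subsection{Phase 1: Exchanged Pairs}

Points that stay with their worker need no transmission. For each $i<j$, form $\min(S_{i,j},S_{j,i})$ disjoint pairs, each consisting of a point moving from $w_i$ to $w_j$ and a point moving from $w_j$ to $w_i$. Broadcast the XOR of each pair. Each of the two workers holds one of the points and so recovers the other.

\subsection{Phase 2: Leftovers}

Each staying point and each exchanged pair is a balanced set, so the set $T$ of remaining points is balanced. Exactly $\Omega_{i,j}$ of its points move from $w_i$ to $w_j$. Hence
\[
|T|=\sum_{i<j}|S_{i,j}-S_{j,i}|,\qquad
|T\cap B_k|=\sum_{j\ne k}\Omega_{k,j}.
\]
Deliver $T$ by Claim~\ref{cl:deliver}. Since $\min(u,v)+|u-v|=\max(u,v)$, the two phases together use
\[
\sum_{i<j}\max(S_{i,j},S_{j,i})-\sum_{j\ne k}\Omega_{k,j}
\]
symbols. Choosing the best $k$ gives Theorem~\ref{th:1}.

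\subsection{Proof of Claim~\ref{cl:deliver}}

For each $j$, fix any bijection from $T\cap B_j$ to $T\cap B'_j$. Together these form a permutation $\rho$ of $T$. Broadcast
\begin{equation}
y_n=x_n\oplus x_{\rho(n)},\qquad n\in T\setminus B_k.
\end{equation}
A worker $w_j$ with $j\ne k$ computes $x_{\rho(n)}=x_n\oplus y_n$ for all $n\in T\cap B_j$, and these are the points of $T$ that it wants.

Now let $n\in T\cap B'_k$. The cycle of $\rho$ through $n$ contains $\rho^{-1}(n)\in B_k$, so there is a least $r\ge0$ with $\rho^r(n)\in B_k$. By minimality, $y_{\rho^i(n)}$ was broadcast for $0\le i<r$. Thus $w_k$ knows every term on the right of the telescoping identity
\begin{equation}
x_n=x_{\rho^r(n)}\oplus\bigoplus_{i=0}^{r-1}y_{\rho^i(n)}.
\end{equation}
This proves the claim. \hfill$\square$

\section{Proof of Theorem~\ref{th:2} (Lower Bound)}

Relabel the workers so that $\sigma_i=i$. Let $U$ be the set of points that move to a worker of higher index, so that $|U|=\sum_{i<j}S_{i,j}$.

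In any scheme, $X$ and the points outside $U$ determine $a_K,a_{K-1},\ldots,a_1$ in turn. Suppose that $a_j$ is known for all $j>i$, which is vacuous for $i=K$. Then \eqref{eq:decode} gives $a'_j$ for all $j>i$. These batches contain every point of $B_i\cap U$, and the other points of $B_i$ are given. So $a_i$ is known as well.

Remark~\ref{rem:count} with $m=N-|U|$ now gives $R\ge|U|$. \hfill$\square$

\section{Proof of Theorem~\ref{th:3}}
\label{sec:worst}

Consider the following property of a broadcast:
\begin{equation}
\label{eq:star}
\text{$X$ and any one old batch $a_k$ determine $A$.}\tag{$*$}
\end{equation}

\subsection{Achievability (Every Shuffle)}

Put $X_j=a_1\oplus a_j$, so that $X_1=0$, and broadcast $X_2,\ldots,X_K$. This takes $(K-1)N/K$ symbols. Since
\begin{equation}
a_j=a_k\oplus X_k\oplus X_j\quad\text{for all } j,k,
\end{equation}
property \eqref{eq:star} holds. Hence each worker can compute its new batch, whatever the shuffle.

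\subsection{Converse (Cyclic Shift)}

Take $B'_k=B_{k+1}$, with indices modulo $K$. Then \eqref{eq:decode} reads $\psi_k(X,a_k)=a_{k+1}$. Applying the decoders one after another shows that every scheme for this shuffle satisfies \eqref{eq:star}. Remark~\ref{rem:count} with $m=N/K$ gives $R\ge N-N/K$, which completes the proof of Theorem~\ref{th:3}. \hfill$\square$

\begin{remark}[Uniqueness of the Worst Case]
\label{rem:unique}
Any shuffle that is not a cyclic shift, for some ordering of the workers, has $R^*(K)\le N-N/K-1$. For $N=K$ this is contained in \cite[Corollary~1]{EM}.

To see it in general, draw an arc $i\to j$ for each point in $B_i\cap B'_j$. Every worker has an outgoing arc, so there is a shortest directed cycle $C$, possibly a loop. If $C$ visited all workers, every arc would be parallel to an arc of $C$, since any other arc closes a shorter cycle. The shuffle would then be a cyclic shift. So $C$ misses some worker $w_k$.

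The points of $C$ form a balanced set, and so do the remaining points. Claim~\ref{cl:deliver} delivers the former with $|C|-1$ symbols by ignoring a worker on $C$. It delivers the latter with $N-|C|-N/K$ symbols by ignoring $w_k$. The total is $N-N/K-1$.
\end{remark}

\section{Conclusion}

A cyclic shift forces the broadcast to complete any single batch to the whole data-set. A broadcast with this property serves every shuffle, and its least possible size is $K-1$ batches. This gives the worst-case formula of Attia and Tandon. Their bounds for individual shuffles follow from the same count and from one telescoping sum.

\begin{thebibliography}{11}

\bibitem{AT}
M.~A. Attia and R.~Tandon, ``On the worst-case communication overhead for distributed data shuffling,'' arXiv:1609.09823, 2016.

\bibitem{Lee}
K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and K.~Ramchandran, ``Speeding up distributed machine learning using codes,'' arXiv:1512.02673, 2015.

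\bibitem{ATnear}
M.~A. Attia and R.~Tandon, ``Near optimal coded data shuffling for distributed learning,'' arXiv:1801.01875, 2018.

\bibitem{EM}
A.~Elmahdy and S.~Mohajer, ``On the fundamental limits of coded data shuffling for distributed machine learning,'' arXiv:1807.04255, 2018.

\bibitem{OH}
L.~Ong and C.~K. Ho, ``Optimal index codes for a class of multicast networks with receiver side information,'' arXiv:1204.0867, 2012.

\bibitem{ATsmall}
M.~A. Attia and R.~Tandon, ``Information theoretic limits of data shuffling for distributed learning,'' arXiv:1609.05181, 2016.

\bibitem{BBJK}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{NTZ}
M.~J. Neely, A.~S. Tehrani, and Z.~Zhang, ``Dynamic index coding for wireless broadcast networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.

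\bibitem{Alon}
N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein, ``Broadcasting with side information,'' arXiv:0806.3246, 2008.

\bibitem{YN}
H.~Yu and M.~J. Neely, ``Duality codes and the integrality gap bound for index coding,'' arXiv:1307.2295, 2013.

\bibitem{MK}
V.~K. Mareedu and P.~Krishnan, ``Uniprior index coding,'' arXiv:1701.06273, 2017.

\end{thebibliography}

\end{document}
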